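# The Price of Linear Speed-Up in Decentralized Nonconvex-Strongly-Concave Minimax Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider nonconvex-strongly-concave minimax problems whose $N=mn$ component functions are split evenly among $m$ agents. For condition numbers $\kappa\gtrsim\max\{m,\sqrt N\}$, we determine up to logarithmic factors which pairs of total oracle calls and parallel computation time are attainable. Measured in units of $\sqrt\kappa L\Delta\epsilon^{-2}$, they are the pairs $(\hat Q,\hat\tau)$ with

$$\hat Q\ge\min\{n\sqrt m,N^{3/4}\},\qquad \hat\tau\ge\max\{1,N^{3/4}/m\},\qquad \hat Q\,\hat\tau^3\ge n^3 .$$

Hence for $n\ll m\ll n^4$ no algorithm is optimal in both resources, even with free communication. The lower bounds hold for all randomized algorithms. A one-parameter family of decentralized algorithms attains the whole frontier.

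## 1 Introduction

We consider $m$ agents that jointly solve

$$\min_{x\in\mathbb R^{d_x}}\max_{y\in\mathcal Y} f(x,y)\triangleq\frac1m\sum_{i=1}^m f_i(x,y),\qquad f_i\triangleq\frac1n\sum_{j=1}^nF_{ij}.\tag{1}$$

Only agent $i$ can call the stochastic first-order oracle (SFO) of $F_{ij}$. The components of each agent are $L$-average smooth. Each local function $f_i$ is $\mu$-strongly concave in $y$, but its components need not be concave. The task is to find a point where $P(x)\triangleq\max_{y\in\mathcal Y}f(x,y)$ has gradient norm at most $\epsilon$. We write $N=mn$, $\kappa=L/\mu$ and $A=L\Delta\epsilon^{-2}$, where $\Delta$ bounds the initial gap.

This is the offline setting of Chen, Ye and Luo (2024). Their method DREAM makes $O(N+\sqrt N\kappa^2A)$ SFO calls. They emphasize that this count does not grow with $m$ for fixed $N$, which gives a linear speed-up in the number of agents. We ask how far the count can be lowered, and whether the speed-up survives.

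On one machine, Zhang et al. (2021) gave an $\tilde O((N+N^{3/4}\sqrt\kappa)A)$ upper bound. Zhou (2026) matched it for $\kappa\ge\sqrt N$ and zero-respecting algorithms, and Peng et al. (2026b) treated arbitrary queries and proximal oracles. These lower bounds use components of smoothness about $\sqrt NL$. An agent holding such a component is only $\sqrt mL$-average smooth, so the instances are not admissible here. With individually smooth components, Zhou's lower bound is $\Omega(N+\min\{\kappa,\sqrt{N\kappa}\}A)$. Wu et al. (2026) obtained the factor $N^{3/4}$ under individual smoothness for nonconvex-concave problems, and noted that their result does not settle the strongly concave case.

For decentralized nonconvex minimization, Luo et al. (2022) gave one method that is near-optimal in both oracle calls and computation rounds. Problem (1) behaves differently. Sampling whole agents is efficient because concavity controls the variance. However, that concavity appears only after an agent's $n$ components are summed, which takes $n$ consecutive steps. Sampling single components parallelizes well but loses the concavity. We prove that this conflict is unavoidable.

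Let $Q$ be the total number of SFO calls. Let $\tau$ be the number of computation steps, in each of which an agent makes at most one call. Set $\hat Q=Q/(\sqrt\kappa A)$ and $\hat\tau=\tau/(\sqrt\kappa A)$. For $\kappa\ge\tilde\Omega(\max\{m,\sqrt N\})$, our results are as follows.

- Every randomized algorithm has $\hat Q=\Omega(\min\{n\sqrt m,N^{3/4}\})$. For fixed $N$, the optimal count is constant in $m$ up to $m=\sqrt N$ and decreases afterwards.
- Every randomized algorithm has $\hat Q\hat\tau^3=\tilde\Omega(n^3)$. For $n\le m\le n^4$, an SFO-optimal method therefore has speed-up $Q/\tau=\tilde O(n^{1/3}m^{2/3})$ rather than $m$.
- Every pair allowed by our lower bounds is attained, up to logarithms, on any connected network and for any closed convex $\mathcal Y$.

**Table 1.** The two ends $(\hat Q,\hat\tau)$ of the frontier, up to logarithms. The parameters of DREAM give $\hat Q=\kappa^{3/2}\sqrt N$ and $\hat\tau=\kappa^{3/2}\max\{1,\sqrt{n/m}\}$.

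| Range | Fewest SFO calls | Least time | Both at once |
|---|---|---|---|
| $m\le n$ | $(N^{3/4},\ N^{3/4}/m)$ | same | yes |
| $n\ll m\le n^3$ | $(n\sqrt m,\ n^{2/3}m^{-1/6})$ | $(N^{3/4},\ N^{3/4}/m)$ | no |
| $n^3\le m\ll n^4$ | $(n\sqrt m,\ n^{2/3}m^{-1/6})$ | $(n^3,\ 1)$ | no |
| $m\ge n^4$ | $(n\sqrt m,\ 1)$ | same | yes |

**Notations.** The letters $C$ and $c$ denote large and small universal constants that may change between occurrences. A tilde hides powers of $\log(N\kappa A)$, and $\Lambda\triangleq\log(2n\kappa)$. We write $z=(x,y)$ and let $\Pi$ be the projection onto $\mathcal Y$.

## 2 Assumptions and Preliminaries

**Assumption 2.1.** The set $\mathcal Y$ is closed, convex and contains $0$. Moreover, $P(0)-\inf P\le\Delta$ and $P(0)-f(0,0)\le\Delta$.

**Assumption 2.2.** For all $i,z,z'$, we have $\frac1n\sum_j\|\nabla F_{ij}(z)-\nabla F_{ij}(z')\|^2\le L^2\|z-z'\|^2$.

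**Assumption 2.3.** Each $f_i(x,\cdot)$ is $\mu$-strongly concave on $\mathbb R^{d_y}$.

By strong concavity, the maximizer $y^*(x)$ is $\kappa$-Lipschitz. Danskin's theorem gives $\nabla P(x)=\nabla_xf(x,y^*(x))$, so $P$ is $(\kappa+1)L$-smooth.

**Definition 2.1.** A *$(Q,\tau)$-algorithm* makes at most $Q$ calls in at most $\tau$ steps. In a step, each agent $i$ may submit one pair $(j,z)$ and receive $F_{ij}(z)$ and $\nabla F_{ij}(z)$. The submissions and the output are arbitrary measurable functions of a random seed and of all agents' earlier answers.

The pair $(Q,\tau)$ is *attainable* if, for all dimensions and all $\mathcal Y$, some $(Q,\tau)$-algorithm has $\Pr(\|\nabla P(x_{\rm out})\|\le\epsilon)\ge2/3$ on every instance satisfying Assumptions 2.1–2.3.

Communication is free in this definition, so the lower bounds hold on every network. Guarantees in expectation imply guarantees of this form, up to constants, by Markov's inequality.

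Fix a smooth nondecreasing function $S$ that equals $0$ on $(-\infty,1/2]$ and $1$ on $[1,\infty)$. Let

$$U(a)=\int_0^aS,\qquad \chi_R(u)=1-S\big(\|u\|/(2R)\big).$$

Then $U$ is convex. The cutoff $\chi_R$ equals $1$ for $\|u\|\le R$ and $0$ for $\|u\|\ge2R$.

## 3 The Lower Bounds

### 3.1 Construction Overview

We connect about $A$ primal variables through dual blocks, following the dual paths of Li et al. (2021) and Zhang et al. (2021). Undiscovered variables are hidden by flat regions and random directions, as in Woodworth and Srebro (2016) and Carmon et al. (2020).

**Definition 3.1.** A *block* with parameters $1\le K\le\Gamma$ has a finite tree with root $o$ and parent map $w\mapsto w^-$. It also has a probability vector $\pi$ on the nodes with $\pi_o=1/K$, and functions of $q=(q_w)_w$ of the form

$$h_{ij}(q)=\frac12\sum_wd_{iw}q_w^2+\sum_{w\in E_{ij}}\psi_{ijw}(q_{w^-},q_w).$$

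Here $0\le d_{iw}\le\Gamma$, and $E_{ij}$ is a set of non-root nodes. With $h_i=\frac1n\sum_jh_{ij}$ and $h=\frac1m\sum_ih_i$, we require:

- **(B1)** The second sum is $\Gamma$-smooth. Each $\psi_{ijw}$ is $C^1$ and vanishes on $[-\eta,\eta]^2$, where $0<\eta\le\frac12\min_{\pi_w>0}\sqrt{\pi_w}$.
- **(B2)** Each $h_i+\frac14\|\cdot\|^2$ is convex.
- **(B3)** There are $\beta\in[1,4]$ and $v$ with $\sqrt{\pi_w}\le v_w\le4\sqrt{\pi_w}$ and $\nabla h(v)+v=\beta\sqrt K e_o$.

The objects $\psi,\pi,v$ may be random. Everything else is deterministic.

**Definition 3.2.** In the *block game*, only the root is disclosed at first. In each step the player submits at most one call $(i,j,q)$ per agent $i$, with $\|q\|\le16$. Consider each $w\in E_{ij}$ whose parent was disclosed before this step. The call discloses $w$ and returns the value and gradient of $\psi_{ijw}$ at $(q_{w^-},q_w)$. The call *wins* if

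$$\pi\{w:\ w\text{ is disclosed and }q_w>\eta\}>1/2 .$$

A block is *$(Q_0,\tau_0)$-hard* if every randomized player limited to $Q_0$ calls and $\tau_0$ steps makes a winning call with probability at most $1/4$. One of the two limits may be infinite.

### 3.2 Complexity Analysis

The first lemma turns any hard block into a hard minimax problem.

**Lemma 3.1.** Suppose $A\ge C$ and there is a $(Q_0,\tau_0)$-hard block with $\Gamma\le c\kappa$. Then every attainable pair satisfies $Q\ge cAQ_0$ or $\tau\ge cA\tau_0$.

Our first block is a tree of words. Its orthogonal branches and its binomial count appear in Wu et al. (2026, Section 6.2). The new point is a splitting that keeps every agent's function strongly concave, at smoothness cost $\max\{m,\sqrt N\}$.

**Lemma 3.2.** For every positive multiple $K$ of $4$, there is a block with $\Gamma=CK^2\max\{m,\sqrt N\}$ that is both $(NK/100,\infty)$-hard and $(\infty,K/4)$-hard.

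The second block hides a path under noise that sums to zero within each agent. The player must either average the noise over many calls or wait until one agent has read half of its data. Peng et al. (2026a) also spread a weak signal over many components. Here the cancellation inside each agent is what links calls to time.

**Lemma 3.3.** Let $B\ge1$, and let $K,\ell$ be integers with $\ell\ge C\log(2nKB)$ and $J\triangleq\lfloor K/(2\ell)\rfloor\ge1$. There is a $(JB/4,Jn/8)$-hard block with $\Gamma=CK^2\sqrt{B\ell}$ and $h_1=\dots=h_m$.

Combining the three lemmas gives the lower bounds.

**Theorem 3.1.** Let $A\ge C$ and let $(Q,\tau)$ be attainable.

**(a)** If $\kappa\ge C\max\{m,\sqrt N\}$, then $\hat Q\ge c\min\{n\sqrt m,N^{3/4}\}$ and $\hat\tau\ge c$.

**(b)** For every real $s\ge1$ with $\kappa\ge Cs^2\Lambda^{5/2}$,

$$\hat Q\ge c\,s^3\Lambda^{-5/4}\qquad\text{or}\qquad\hat\tau\ge c\,(n/s)\Lambda^{-5/4}.$$

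The hard instances have $\mathcal Y=\mathbb R^{d_y}$, $y^*(0)=0$ and individually $L$-smooth components. In (b) they also have $f_1=\dots=f_m$.

## 4 A Matching Algorithm

### 4.1 Method Overview

We normalize $L=1$. Proximal steps in $x$ reduce (1) to *saddle problems of modulus $\nu\le1$*. Such a problem is $\min_x\max_{y\in\mathcal Y}\phi$ with $\phi=\frac1r\sum_{l=1}^r\phi_l$. The pieces $\phi_l$ are $6$-average smooth, and $\phi$ is $1$-strongly convex in $x$ and $\nu$-strongly concave in $y$.

Let $z^*=(x^*,y^*)$ be the saddle point. *Solving to accuracy $\varepsilon'$* from $z_0$ means returning a feasible $z$ with $\mathbb E\|z-z^*\|^2\le\varepsilon'\|z_0-z^*\|^2$.

We accelerate proximal steps in $y$ with a parameter $\lambda\in[\nu,1]$, as in Catalyst (Yang et al., 2020). The steps use sampled pieces with control variates (Johnson and Zhang, 2013). Their bias is reduced by multilevel Monte Carlo (Asi et al., 2021), and the $x$-gradient is tracked recursively (Nguyen et al., 2017).

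Given an anchor $z_0=(x_0,y_0)$, a center $u$ and an estimate $g=\nabla_x\phi(x_0,u)-p$ with error $p$, define

$$\tilde\phi_l(x,y)=\phi_l(x,y)+\langle g-\nabla_x\phi_l(x_0,u),x\rangle+\langle\nabla_y\phi(z_0)-\nabla_y\phi_l(z_0),y\rangle-\tfrac\lambda2\|y-u\|^2 .$$

Their average is $\phi-\langle p,x\rangle-\frac\lambda2\|y-u\|^2$. We denote its saddle point by $z(p,u)=(x(p,u),y(p,u))$.

The routine $\mathtt{Prox}(u,g,k)$ approximates this point, starting from $(x_0,\Pi u)$. A *batch* is a fresh uniform subset of $\min\{k,r\}$ pieces. There are two modes.

- **Agent mode.** The pieces are local functions, each $6$-smooth, $1$-strongly convex in $x$ and concave in $y$. Draw one batch. Solve the average of its $\tilde\phi_l$, which has modulus $\lambda$, to accuracy $\lambda/k$.
- **Component mode.** The pieces are single components and $\lambda=1$. Run $\lceil C\log 2k\rceil$ projected descent-ascent steps on the $\tilde\phi_l$ with stepsize $1/98$, using a new batch each time.

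**Algorithm 1** (one epoch from $z_0$, with parameters $\lambda,k,J$ and $\theta=\sqrt{\nu/(2\lambda)}$).

1. Compute $\nabla\phi(z_0)$. Set $u_0=v_0=w_0=y_0$, $g_0=\nabla_x\phi(z_0)$ and $t_*=\lceil10/\theta\rceil$.
2. For $t=0,\dots,t_*-1$:
   - Set $w_{t+1}=Y_0+\sum_{j=1}^J2^jI_j(Y_j-Y'_{j-1})$. Here $I_j\sim{\rm Bernoulli}(2^{-j})$, and $Y_j,Y_j'$ are $y$-parts of runs of $\mathtt{Prox}(u_t,g_t,2^jk)$, all independent. Terms with $I_j=0$ are not computed.
   - Set $v_{t+1}=(1-\theta)v_t+\theta u_t+(w_{t+1}-u_t)/\theta$ and $u_{t+1}=(w_{t+1}+\theta v_{t+1})/(1+\theta)$.
   - Obtain $g_{t+1}$ by adding to $g_t$ a batch mean of $\nabla_x\phi_l(x_0,u_{t+1})-\nabla_x\phi_l(x_0,u_t)$.
3. Return $z_{\rm new}=\mathtt{Prox}(w_{t_*},\nabla_x\phi(x_0,w_{t_*}),\lceil k/\lambda\rceil)$.

For a trade-off parameter $s$, the full method nests Algorithm 1 three times, along the moduli

$$1/\kappa\ \to\ 1/\max\{m,s^2\}\ \to\ 1/s^2\ \to\ 1.$$

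### 4.2 The Lyapunov Function

We conjugate in $x$, as Kovalev and Gasnikov (2022) do, and define

$$\begin{aligned}
G(p,y)&=\phi(z^*)+\max_x\{\langle p,x-x^*\rangle-\phi(x,y)\},\\
\mathcal M(p,u)&=\min_{y\in\mathcal Y}\{G(p,y)+\tfrac\lambda2\|y-u\|^2\},\\
b(y)&=\phi(z^*)-\phi(x^*,y)+\langle\nabla_y\phi(z^*),y-y^*\rangle,\\
\mathcal R(z)&=b(y)+\tfrac12\|x-x^*\|^2+\mathcal M(0,y).
\end{aligned}$$

Let $V\ge1$ satisfy, for all $y$,

$$\frac1r\sum_l\|\nabla_y\phi_l(x^*,y)-\nabla_y\phi_l(z^*)\|^2\le V\,b(y).$$

We can always take $V=72/\nu$. In agent mode, cocoercivity of the concave pieces allows $V=12$. This is where local concavity lowers the cost.

### 4.3 Convergence Analysis

**Lemma 4.1.** Let $\|z\|_\lambda^2=\|x\|^2+\lambda\|y\|^2$. In both modes, the output $\hat z$ of $\mathtt{Prox}(u,g,k)$ satisfies

$$\mathbb E\|\hat z-z(p,u)\|_\lambda^2\le \frac{CV\,(\mathcal M(p,u)+\mathcal R(z_0))}{\lambda k}.$$

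**Lemma 4.2.** There is a universal $\alpha\in(0,1)$ such that $\mathbb E\mathcal R(z_{\rm new})\le\mathcal R(z_0)/2$ whenever $2^{-J}\le\alpha\theta$ and $k\ge JV/(\alpha\lambda\theta)$. Hence $O(\log(2/(\nu\varepsilon')))$ epochs solve the problem to accuracy $\varepsilon'\le 1$.

**Theorem 4.1.** Let $A\ge1$, $\kappa\ge\max\{m,\sqrt N\}$ and $1\le s\le\min\{n,N^{1/4}\}$. There is an attainable pair with

$$\hat Q=\tilde O\big(\min\{n\sqrt m,N/s\}+s^3\big),\qquad\hat\tau=\tilde O(n/s).$$

On a network of diameter $D$ with a shared seed, the method uses $\tilde O(D\sqrt\kappa A)$ rounds of communication between neighbors.

The upper and lower bounds together give the main result.

**Theorem 4.2.** Let $A\ge C$ and $\kappa\ge C\Lambda^{5/2}\max\{m,\sqrt N\}$. Consider the conditions

$$\hat Q\ge\min\{n\sqrt m,N^{3/4}\},\qquad\hat\tau\ge\max\{1,N^{3/4}/m\},\qquad\hat Q\hat\tau^3\ge n^3.\tag{2}$$

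Every attainable pair satisfies (2) after both entries are multiplied by $C\Lambda^{5/4}$. Every pair satisfying (2) is attainable after both entries are multiplied by $\tilde O(1)$.

## 5 Conclusion and Future Work

For ill-conditioned problems, the SFO complexity of DREAM can be lowered to $\min\{n\sqrt m,N^{3/4}\}\sqrt\kappa A$ and no further, up to logarithms. A method at this limit keeps a linear speed-up only when $m\lesssim n$. We have not determined the frontier for smaller $\kappa$, and we make no optimality claim about communication. Our hard instances have exponentially large dimension, and it would be interesting to reduce it.

# Supplementary Material

## A The Proof of Lemma 3.1

**The instance.** Take $T$ independent copies of the block, called *stages*, and a large integer $M$. The variables are $x_1,\dots,x_{T+1}\in\mathbb R^M$ and $y_t=(y_{tw})_w$ for $t\le T$, with each $y_{tw}\in\mathbb R^M$. Draw independent uniform *keys* $r_t,r_{tw}\in[M]$, and put

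$$a_t=\chi_R(x_t)\,x_t[r_t],\qquad q_{tw}=y_{tw}[r_{tw}],\qquad\Theta(q)=S\Big(\sum_{\pi_w>0}\pi_wS(q_w/\sqrt{\pi_w})\Big).$$

Using the $t$-th copy of the block, define

$$\begin{aligned}
H^t_{ij}={}&\tfrac12\|y_t\|^2+\tfrac12\sum_wd_{iw}\|y_{tw}\|^2+C_0\Gamma(\|y_t\|-4)_+^2\\
&+\chi_8(y_t)\Big[\sum_{w\in E_{ij}}\psi_{ijw}(q_{tw^-},q_{tw})+\beta U\big(6S(a_t)-\sqrt Kq_{to}\big)+\gamma a_{t+1}\Theta(q_t)\Big],\\
\bar F_{ij}={}&\tfrac12\sum_{t=1}^{T+1}(\|x_t\|-2)_+^2-\gamma a_1-\sum_{t=1}^TH_{ij}^t .
\end{aligned}$$

The universal constants are fixed in this order: $R$ large, then $\gamma\le1/R$ small, then $C_0$ large. Let $\bar P$ be the primal function.

**Smoothness and concavity.** All functions are $C^1$ with Lipschitz gradients, so it suffices to bound Hessians almost everywhere.

We have $|a_t|\le2R$, and the first two derivatives of $a_t$ are bounded independently of $R\ge1$. The sum inside $\Theta$ has gradient entries $\sqrt{\pi_w}S'$ and a diagonal Hessian with entries $S''$. Hence the first two derivatives of $\Theta$ are bounded by $C$.

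On $\|y_t\|\le16$, the bracket and its first two $y_t$-derivatives are at most $C\Gamma$, by (B1) and $K\le\Gamma$. Also,

$$\partial_{a_t}H^t_{ij}=6\beta\chi_8(y_t)\,S\big(6S(a_t)-\sqrt Kq_{to}\big)S'(a_t),\qquad\partial_{a_{t+1}}H^t_{ij}=\gamma\chi_8(y_t)\Theta(q_t).\tag{3}$$

Both quantities lie in $[0,C]$, with $C$ independent of $R$. Their $a$-derivatives are at most $C$, and their $y_t$-derivatives are at most $C\sqrt K$. Each variable occurs in at most two stages. So the $xx$, $xy$ and $yy$ blocks of $\nabla^2\bar F_{ij}$ have norms at most $C$, $C\sqrt\Gamma$ and $C\Gamma$. Thus $\bar F_{ij}(x,y/\sqrt\Gamma)$ is $C_1$-smooth for a universal $C_1$.

Next, $\frac1n\sum_jH_{ij}^t$ is $\frac14$-strongly convex in $y_t$:

- On $\|y_t\|<8$, its Hessian is at least $(1-\frac12-CR\gamma)I$, by (B2) and the convexity of $U$.
- On $\|y_t\|>8$, the third term has Hessian at least $C_0\Gamma I$, which dominates the Hessian of the cutoff term.

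**The initial gap.** At $x=0$, the point $y=0$ is stationary in $y$. So $y^*(0)=0$ and $\bar P(0)=0$. Evaluating at $y=0$ gives $\bar P(x)\ge-CT$ for every $x$.

**Large gradients.** We claim that

$$a_{T+1}<1\quad\Longrightarrow\quad\|\nabla\bar P(x)\|\ge\gamma/2.\tag{4}$$

First suppose $a_t\ge1$ for some $t\le T$. Consider the vector $y_t$ with keyed entries $v$ and all other entries zero. It satisfies

$$\|y_t\|\le4,\qquad 6S(a_t)-\sqrt Kv_o\ge2,\qquad \Theta(v)=1,\qquad \nabla\Theta(v)=0.$$

By (B3) it is stationary, so it is the dual maximizer of stage $t$.

Now let $t$ be the first index with $a_t<1$. Danskin's theorem and (3) give

$$\nabla_{x_t}\bar P=(\|x_t\|-2)_+\frac{x_t}{\|x_t\|}-g\nabla a_t,\qquad\gamma\le g\le C.$$

The lower bound on $g$ comes from stage $t-1$, or from the term $-\gamma a_1$ if $t=1$.

If $\|x_t\|>R$, this vector has norm at least $R-2-C\ge1$. Otherwise $\nabla a_t=e_{r_t}$ and $x_t[r_t]<1$. The first term is then either zero or at an angle of at least $60^\circ$ from $e_{r_t}$. So the norm is at least $\sqrt3g/2$, which proves (4).

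**An ideal oracle.** Initially stage 1 is *open*, and the keys $r_1,r_{1o}$ are disclosed. A call $(i,j,x,y)$ acts as the game call $(i,j,q_t)$ in each open stage with $\|y_t\|<16$. Disclosing a node discloses its key. A call that wins in stage $t$ discloses $r_{t+1}$. If $t<T$, it also discloses $r_{t+1,o}$, and stage $t+1$ is open from the next step on.

The ideal oracle evaluates $\bar F_{ij}$, but inside the brackets it keeps only:

- the terms $\psi_{ijw}$ returned by the game;
- the $U$-terms of open stages;
- the $\Theta$-terms of stages in which this call wins, with undisclosed nodes omitted.

Its answers depend neither on undisclosed keys nor on the blocks of unopened stages. So in the ideal run, undisclosed keys remain uniform given the past.

Call a query or the output *lucky* if one of the following holds for a key that is undisclosed at submission:

- $\|x_t\|<2R$ and $|x_t[r_t]|>1/2$;
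- $\|y_t\|<16$ and $|q_{tw}|>\eta$.

For one key and one point, this has probability at most $(16R^2+256/\eta^2)/M$. We choose $M$ so large that the ideal run has a lucky point with probability at most $1/20$.

At a point that is not lucky, every omitted term vanishes together with its gradient. This follows from (B1), from $\sqrt K\eta\le1/2$, and from $S=0$ on $(-\infty,1/2]$. Hence, outside an event of probability $1/20$, the real and ideal runs coincide, and the output has $a_{T+1}<1$ unless all $T$ stages are won.

**Counting.** Charge to stage $t$ all steps from its opening through its first win. Different stages are charged disjoint sets of steps. Call a stage *cheap* if it is won within $Q_0$ calls and $\tau_0$ steps.

A player of the block game can simulate the ideal run up to the first win in stage $t$, by drawing the keys and the other blocks itself. So each stage is cheap with probability at most $1/4$.

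Suppose $Q\le TQ_0/4$ and $\tau\le T\tau_0/4$. Winning all stages then requires at least $T/2$ cheap stages. By Markov's inequality this has probability at most $1/2$. By (4), the output therefore has $\|\nabla\bar P\|<\gamma/2$ with probability at most $0.55<2/3$. The same bound holds for some fixed realization of the instance.

**Scaling.** Let $\rho=4C_1\epsilon/(\gamma L)$, $T=\lfloor cA\rfloor$ and

$$F_{ij}(x,y)=\frac{L\rho^2}{C_1}\bar F_{ij}\Big(\frac x\rho,\frac y{\rho\sqrt\Gamma}\Big).$$

Each component is $L$-smooth. Each $f_i$ is strongly concave with modulus $L/(4C_1\Gamma)\ge\mu$. The primal gap is at most $CL\rho^2T\le\Delta$, and the gradient bound in (4) becomes $2\epsilon$. ∎

## B The Proof of Lemma 3.2

Both blocks use the following profile. For $\delta\in\{0,1/K\}$, set

$$Z_{K-1}=1,\qquad Z_{k-1}=Z_k+\delta+K^{-2}\sum_{l=k}^{K-1}Z_l,\qquad\beta=\frac1K\sum_{l=0}^{K-1}Z_l.\tag{5}$$

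The sequence decreases in $k$, and summing (5) gives $Z_0\le2+Z_0/2$. So $\beta$ and all $Z_k$ lie in $[1,4]$.

**The block.** The nodes are the words of length less than $K$ over the alphabet $[m]\times[n]$. The parent map deletes the last letter. Let $E_{ij}$ be the set of words ending in $(i,j)$, and let $E_i=\bigcup_jE_{ij}$. Put $\pi_w=N^{-|w|}/K$. For a small $\varsigma\in(0,1)$, define

$$\vartheta(a,b)=S\Big(1+\varsigma\log\frac{a^2+b^2}{\min_w\pi_w}\Big),\qquad\omega(a,b)=ab\,\vartheta(a,b),$$

with $\vartheta(0,0)=0$. The block is given by

$$d_{iw}=mK^2\,\mathbb I[w\in E_i]+K^2\,\mathbb I[w\text{ is not a leaf}],\qquad\psi_{ijw}=-\sqrt NK^2\omega .$$

The function $\omega$ vanishes near the origin, which provides $\eta$. At distance $\varrho$ from the origin we have $\|\nabla\vartheta\|\le C\varsigma/\varrho$ and $\|\nabla^2\vartheta\|\le C\varsigma/\varrho^2$. Hence

$$\Big\|\nabla^2\omega-\vartheta\begin{pmatrix}0&1\\1&0\end{pmatrix}\Big\|\le C\varsigma.\tag{6}$$

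For fixed $(i,j)$, each node occurs in at most two terms $\psi_{ijw}$. This gives (B1) with the stated $\Gamma$.

Averaging over $j$ yields

$$h_i(q)=\frac{mK^2}2\sum_{w\in E_i}\Big(q_w^2+\frac{q_{w^-}^2}N-\frac{2\,\omega(q_{w^-},q_w)}{\sqrt N}\Big).$$

Since $0\le\vartheta\le1$, each summand has a positive semidefinite Hessian apart from the error in (6). These errors contribute at most $C\varsigma\sqrt NK^2$ in operator norm. A small enough $\varsigma$ gives (B2).

Take $\delta=0$ and $v_w=\sqrt{\pi_w}Z_{|w|}$. Near $v$ we have $\vartheta=1$ in every term, so

$$h(q)=\frac{K^2}2\sum_{w\ne o}\big(q_w-q_{w^-}/\sqrt N\big)^2 .$$

At a node of depth $k\ge1$, (5) gives

$$\partial_wh(v)+v_w=\sqrt{\pi_w}\Big(-\sum_{l\ge k}Z_l+\sum_{l>k}Z_l+Z_k\Big)=0.\tag{7}$$

At the root the first sum is absent, and the value is $\beta\sqrt K$. This is (B3).

**Hardness.** Every disclosed word is a subsequence of the chronological list of called indices. Suppose at most $NK/100$ calls are made. At any depth $k\ge K/4$, the disclosed fraction of words is at most

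$$\binom{\lfloor NK/100\rfloor}{k}N^{-k}\le(4e/100)^k\le1/8 .$$

So the disclosed mass is at most $1/4+1/8$, and no call wins.

Within $K/4$ steps, only depths up to $K/4$ can be disclosed. Their mass is at most $1/2$, so again no call wins. ∎

## C The Proof of Lemma 3.3

**The block.** The nodes are the binary strings of length less than $K$. Draw a uniform root-to-leaf path $\sigma$, and let $\pi$ be uniform on its $K$ nodes.

Independently for each agent $i$ and non-root node $w$, draw a vector from $\mathcal N(0,144B\,I_n)$ and subtract the mean of its entries. Call the result $\zeta_{iw}$. *Reset* it to zero if some entry exceeds $12\sqrt{2B\ell}$ in absolute value. A reset has probability at most $2ne^{-\ell}$.

Let $d_{iw}=0$ and let $E_{ij}$ contain all non-root nodes. Set

$$\xi_{ijw}=\mathbb I[w\in\sigma]+\zeta_{iw}[j],\qquad\psi_{ijw}(a,b)=\xi_{ijw}\,\frac{K^2}2\big(a-b-K^{-3/2}\big)_+^2 .$$

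Each node meets at most three edges, so (B1) holds with $\eta=K^{-3/2}/2$ and the stated $\Gamma$. The noise cancels within each agent. So all $h_i$ equal the same convex sum over the path, which gives (B2).

Take $\delta=1/K$ in (5) and $v_w=\sqrt{\pi_w}Z_{|w|}$. The calculation (7) applies on the path, and both sides of (B3) vanish off the path. This gives (B3).

**Simplifying the game.** A call *touches* a non-root node $w$ if $\max\{|q_w|,|q_{w^-}|\}>\eta$. Since $\|q\|\le16$, a call touches at most $D_0=3072K^3$ nodes. We give the player $\xi_{ijw}$ for every touched $w$. These numbers determine the answer.

The player makes at most $KB$ calls, so it inspects at most $D_0KB$ vectors $\zeta_{iw}$. Each is independent of the past when first inspected. Removing the resets therefore changes the winning probability by at most $2nD_0KBe^{-\ell}\le1/20$. From now on the noise is exactly Gaussian.

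**Phases.** Let $\sigma_p$ be the path node at depth $p\ell$. Set $t_0=1$. For $1\le p\le J$, let $t_p$ be the first step in which a call touches $\sigma_p$ or one of its descendants.

Phase $p$ consists of the steps $t_{p-1},\dots,t_p-1$ and may be empty. It is *short* if $t_p<\infty$ and it has at most $B$ calls and at most $n/2$ steps. We claim that

$$\Pr(\text{phase }p\text{ is short})\le1/10.\tag{8}$$

Condition on the seed, on $\sigma_{p-1}$, and on the noise at all nodes that are not strict descendants of $\sigma_{p-1}$. This fixes the run up to the submission of step $t_{p-1}$, which we may assume is finite. The node $\sigma_p$ is still uniform among $2^\ell$ candidates, and the remaining noise is fresh.

Consider the following truncated continuation. Answer steps as long as the totals since $t_{p-1}$ stay within $B$ calls and $n/2$ steps. Then record the next submitted step, if any, without answering it. For a candidate $u$, let $\mathcal A_u$ be the event that some submitted call touches $u$ or a descendant of $u$.

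Let $\mathbb P_0$ be the law of this continuation when $\xi$ has mean zero at every strict descendant of $\sigma_{p-1}$. Let $\mathbb P_u$ be its law when the means are raised to one on the $\ell$ nodes leading to $u$. Given $\sigma_p=u$, the true run agrees with the latter experiment until $\mathcal A_u$ occurs. So the conditional probability of a short phase is at most

$$\bar p=2^{-\ell}\sum_u\mathbb P_u(\mathcal A_u).$$

Counting touched nodes gives

$$2^{-\ell}\sum_u\mathbb P_0(\mathcal A_u)\le D_0KB\,2^{-\ell}\le2^{-\ell/2}.$$

We now bound ${\rm KL}(\mathbb P_u\|\mathbb P_0)$ by revealing the numbers $\xi_{ijw}$ one at a time. Repeated entries contribute nothing, and neither do nodes off the segment leading to $u$.

Fix an agent $i$ and a node $w$ on that segment, with mean $\iota\in\{0,1\}$. Suppose $k$ entries of $(\xi_{ijw})_j$ are known and have sum $\Sigma$. Then any new entry has conditional law

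$$\mathcal N\Big(\frac{n\iota-\Sigma}{n-k},\ 144B\,\frac{n-k-1}{n-k}\Big).$$

An agent makes at most one call per step, so $k+1\le n/2$. The new entry therefore contributes

$$\frac{n^2}{288B(n-k)(n-k-1)}\le\frac1{72B}.$$

There are at most $B\ell$ such entries, so ${\rm KL}(\mathbb P_u\|\mathbb P_0)\le\ell/72$. For $n=1$ no step is answered, and the bound is trivial.

Apply data processing to the pair consisting of a uniform $u$ and the transcript. This gives

$$\bar p\log2^{\ell/2}-\log2\le\ell/72 .$$

Thus $\bar p\le1/(36\log2)+2/\ell\le1/10$ for $\ell\ge40$, which proves (8).

**Hardness.** A winning call has $q_w>\eta$ at more than $K/2\ge J\ell$ path nodes. One of them has depth at least $J\ell$, so $t_J<\infty$.

Within the stated limits, at most $J/4$ phases exceed $B$ calls and at most $J/4$ exceed $n/2$ steps. So a win requires at least $J/2$ short phases. By (8) and Markov's inequality, this has probability at most $1/5$. Restoring the resets gives $1/5+1/20=1/4$. ∎

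## D The Proof of Theorem 3.1

For (a), apply Lemmas 3.1 and 3.2 with

$$K=4\Big\lfloor c\sqrt{\kappa/\max\{m,\sqrt N\}}\Big\rfloor.$$

This gives $Q\ge cANK$, which is the stated bound on $\hat Q$.

For the time bound, take the block of Lemma 3.2 for $m=n=1$ and assign its single function to every $(i,j)$. This block has $\Gamma=CK^2$. It remains $(\infty,K/4)$-hard, because the disclosed depth grows by at most one per step. Choosing $K=4\lfloor c\sqrt\kappa\rfloor$ gives $\hat\tau\ge c$.

For (b), set

$$B=s^4,\qquad\ell=\lceil C\Lambda\rceil,\qquad K=\big\lfloor c\sqrt\kappa/(s\ell^{1/4})\big\rfloor.$$

The assumption on $\kappa$ gives $2\ell\le K\le\kappa$ and $B\le\kappa^2$. So Lemma 3.3 applies, with $\Gamma\le c\kappa$ and $J\ge c\sqrt\kappa/(s\Lambda^{5/4})$. Lemma 3.1 then gives $Q\ge cAJs^4$ or $\tau\ge cAJn$. ∎

## E The Proof of Lemma 4.1

We first record some properties of the Lyapunov function. Any nonnegative $\beta$-smooth function $\varphi$ satisfies

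$$\|\nabla\varphi\|^2\le2\beta\varphi,\qquad\varphi(a)\le2\varphi(a')+\beta\|a-a'\|^2.\tag{9}$$

Write $\mathcal E(z)=b(y)+\frac12\|x-x^*\|^2$. Let $y\in\mathcal Y$, and let $x$ attain the maximum defining $G(p,y)$. Strong convexity in $x$ and the optimality condition $\langle\nabla_y\phi(z^*),y-y^*\rangle\le0$ give

$$G(p,y)\ge\mathcal E(x,y)\ge\tfrac\nu2\|y-y^*\|^2.$$

Strong convexity also gives $G(p,y^*)\le\frac12\|p\|^2$. Therefore

$$\mathcal E(z(p,u))+\tfrac\lambda2\|y(p,u)-u\|^2\le\mathcal M(p,u),\quad\ \mathcal M(p,u)\ge\tfrac\nu4\|u-y^*\|^2,\quad\ \mathcal M(p,y^*)\le\tfrac12\|p\|^2.\tag{10}$$

As a Moreau envelope of a $\nu$-strongly convex function, $\mathcal M(p,\cdot)$ is $\lambda$-smooth and $\frac\nu2$-strongly convex. Its gradient is $\lambda(u-y(p,u))$. In particular, $\mathcal R$ is $7$-smooth and

$$\tfrac\nu2\|z-z^*\|^2\le\mathcal R(z)\le\tfrac72\|z-z^*\|^2.\tag{11}$$

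For $y\in\mathcal Y$, the function $G(\cdot,y)$ is nonnegative and $1$-smooth. Evaluating at $y=y(p,u)$ shows that, for any centered random vector $\xi$,

$$\mathbb E\mathcal M(p+\xi,u)\le\mathcal M(p,u)+\tfrac12\mathbb E\|\xi\|^2,\qquad\mathcal M(0,u)\le2\mathcal M(p,u)+\|p\|^2.\tag{12}$$

**The variance.** Let $z^+=z(p,u)$ and $X=\mathcal M(p,u)+\mathcal R(z_0)$. By (10), $\|z^+-(x_0,u)\|^2\le CX/\lambda$. The gradient $\nabla\tilde\phi_l(z^+)$ depends on $l$ only through

$$\nabla_x\phi_l(z^+)-\nabla_x\phi_l(x_0,u)\qquad\text{and}\qquad\nabla_y\phi_l(z^+)-\nabla_y\phi_l(z_0).$$

The first difference has mean square at most $CX/\lambda$. For the second, compare each of $z^+$ and $z_0$ with $z^*$, changing $x$ first. This bounds its mean square by $CV(\mathcal E(z^+)+\mathcal E(z_0))\le CVX$.

So $\sigma^2=CVX/\lambda$ bounds the variance of $\nabla\tilde\phi_l(z^+)$ in the norm dual to $\|\cdot\|_\lambda$. It also bounds the squared distance from the starting point to $z^+$. A batch mean has variance at most $\sigma^2/k$.

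**Agent mode.** The descent-ascent field of the batch is $1$-strongly monotone in $\|\cdot\|_\lambda$. Let $\check z$ be its exact saddle point. Adding the variational inequalities for $\check z$ and $z^+$ bounds $\|\check z-z^+\|_\lambda$ by the dual norm of the sampling error at $z^+$. Hence $\mathbb E\|\check z-z^+\|_\lambda^2\le\sigma^2/k$. The inexact solve adds

$$\mathbb E\|\hat z-\check z\|^2\le\frac\lambda k\Big(2\sigma^2+\frac{2\sigma^2}{\lambda k}\Big)\le\frac{4\sigma^2}k .$$

**Component mode.** The mean field is $1$-strongly monotone, and the $\tilde\phi_l$ are $7$-average smooth. The point $z^+$ is fixed by the exact projected step. So a sampled step $z\mapsto z'$ of size $a=1/98$ satisfies

$$\mathbb E\|z'-z^+\|^2\le(1-2a+98a^2)\|z-z^+\|^2+2a^2\sigma^2/k .$$

After $\lceil C\log2k\rceil$ steps, the mean squared error is at most $C\sigma^2/k$. ∎

## F The Proof of Lemma 4.2

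Put $p_t=\nabla_x\phi(x_0,u_t)-g_t$ and $\mathcal R_0=\mathcal R(z_0)$. Define

$$\Phi_t=\mathcal M(p_t,w_t)+\tfrac\nu4\|v_t-y^*\|^2,\qquad X_t=\Phi_t+\|p_t\|^2+\mathcal R_0 .$$

Then $p_0=0$ and $\Phi_0\le\mathcal R_0$. Since $\lambda\theta^2=\nu/2$, inequalities (9) and (10) give

$$\lambda\|u_t-w_t\|^2\le\tfrac\nu2\|v_t-w_t\|^2\le4\Phi_t,\qquad\mathcal M(p_t,u_t)\le6\Phi_t.\tag{13}$$

Below, $\mathbb E_t$ conditions on the start of iteration $t$. The constants $C$ do not depend on $\alpha$.

**The estimator.** Let $e=w_{t+1}-y(p_t,u_t)$. By Lemma 4.1 and (13),

$$\lambda\,\mathbb E_t\|Y_j-y(p_t,u_t)\|^2\le \frac{CVX_t}{\lambda2^jk}.$$

The mean of $w_{t+1}$ telescopes to $\mathbb E_tY_J$, and its summands are independent. The conditions on $k$ and $J$ therefore give

$$\lambda\|\mathbb E_te\|^2\le C\alpha^2\theta^2X_t,\qquad\lambda\mathbb E_t\|e\|^2\le C\alpha\theta X_t.\tag{14}$$

**The accelerated step.** View $\Phi'(e)=\mathcal M(p_t,w_{t+1})+\frac\nu4\|v_{t+1}-y^*\|^2$ as a function of $e$. Let $d=\nabla_u\mathcal M(p_t,u_t)$ and $\bar v=(1-\theta)v_t+\theta u_t$. When $e=0$, smoothness and strong convexity give

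$$\begin{aligned}
\mathcal M(p_t,w_{t+1})\le{}&(1-\theta)\mathcal M(p_t,w_t)+\theta\mathcal M(p_t,y^*)+\langle d,u_t-(1-\theta)w_t-\theta y^*\rangle\\
&-\tfrac{\theta\nu}4\|u_t-y^*\|^2-\tfrac1{2\lambda}\|d\|^2,\\
\tfrac\nu4\|v_{t+1}-y^*\|^2\le{}&\tfrac{(1-\theta)\nu}4\|v_t-y^*\|^2+\tfrac{\theta\nu}4\|u_t-y^*\|^2-\theta\langle d,\bar v-y^*\rangle+\tfrac1{2\lambda}\|d\|^2 .
\end{aligned}$$

The inner products cancel in the sum, because $(1+\theta)u_t=w_t+\theta v_t$. With (10), we get

$$\Phi'(0)\le(1-\theta)\Phi_t+\tfrac\theta2\|p_t\|^2.$$

The function $\Phi'$ is nonnegative and $2\lambda$-smooth. By (9), Young's inequality and (14),

$$\begin{aligned}
\mathbb E_t\Phi'(e)&\le(1+\alpha\theta)\Phi'(0)+\frac{\lambda\|\mathbb E_te\|^2}{\alpha\theta}+\lambda\mathbb E_t\|e\|^2\\
&\le(1-\theta)\Phi_t+\tfrac\theta2\|p_t\|^2+C\alpha\theta X_t .
\end{aligned}$$

**The tracking error.** Write

$$u_{t+1}-u_t=(u_{t+1}-w_{t+1})+e+(y(p_t,u_t)-u_t).$$

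As in (13), $\lambda\|u_{t+1}-w_{t+1}\|^2\le4\Phi'(e)$. Together with (10), (13) and (14), this gives $\lambda\mathbb E_t\|u_{t+1}-u_t\|^2\le CX_t$.

The increment $p_{t+1}-p_t$ is centered given everything before the last batch of the iteration. Its second moment satisfies

$$\mathbb E_t\|p_{t+1}-p_t\|^2\le CX_t/(\lambda k)\le C\alpha\theta X_t.$$

Applying (12), we obtain

$$\mathbb E_t\Phi_{t+1}\le(1-\theta)\Phi_t+\tfrac\theta2\|p_t\|^2+C\alpha\theta X_t,\qquad\mathbb E_t\|p_{t+1}\|^2\le\|p_t\|^2+C\alpha\theta X_t .$$

For small $\alpha$ these imply $\mathbb EX_{t+1}\le(1+\theta)\mathbb EX_t$. Hence $\mathbb EX_t\le2e^{11}\mathcal R_0$ for $t\le t_*$. Substituting this back yields

$$\mathbb E\|p_t\|^2\le C\alpha\mathcal R_0\quad(t\le t_*),\qquad\mathbb E\Phi_{t_*}\le(e^{-10}+C\alpha)\mathcal R_0 .$$

**The last step.** Let $\mathcal M_*=\mathcal M(0,w_{t_*})$ and $z^+=z(0,w_{t_*})$. By (12), $\mathbb E\mathcal M_*\le(2e^{-10}+C\alpha)\mathcal R_0$.

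We have $\mathcal M(0,y^+)\le G(0,y^+)\le\mathcal M_*$, so (10) gives $\mathcal R(z^+)\le2\mathcal M_*$. By (9) and Lemma 4.1,

$$\mathbb E\mathcal R(z_{\rm new})\le4\mathbb E\mathcal M_*+C\alpha(\mathbb E\mathcal M_*+\mathcal R_0)\le\mathcal R_0/2$$

for small $\alpha$. The number of epochs follows from (11). ∎

## G The Proof of Theorem 4.1

Let $\kappa_1=\max\{m,s^2\}$, so that $\kappa_1\le\kappa$. In every subproblem, agent $i$ adds a known quadratic to its components. This quadratic consists of $\|x-\bar x\|^2$, linear terms, and at most two dual proximal terms with $\lambda\le1$. So the requirements of Section 4.1 hold.

All accuracies are inverse polynomial in $N\kappa A$, so each solve takes $\tilde O(1)$ epochs. Level $j$ of the estimator uses batches of size at most $2^jk$ and is computed with probability $2^{-j}$. Its expected total batch size is therefore $\tilde O(\min\{k,r\})$.

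We count expected calls, steps and *aggregations*. An aggregation sums vectors along a breadth-first tree and broadcasts the result, in $O(D)$ rounds.

**Inner layer.** Consider a problem of modulus $s^{-2}$ held by $m'$ agents. Use component mode, with $V=72s^2$ and $k=\tilde O(s^3)$. An epoch has $O(s)$ iterations. Its first and last steps cost $\tilde O(1)$ full passes.

By the Chernoff bound for sampling without replacement, a batch of $k'$ components has expected maximum load $O(k'/m'+\log2m')$ over the agents. A solve thus costs

$$\tilde O(m'n+s^4)\ \text{calls},\qquad\tilde O(n+s+s^4/m')\ \text{steps},\qquad\tilde O(s)\ \text{aggregations}.$$

**Middle layer.** Consider a problem of modulus $1/\kappa_1$ held by all agents. Use agent mode with

$$\lambda=s^{-2},\qquad V=12,\qquad k=\tilde\Theta(s\sqrt{\kappa_1})+\lceil s^4/n\rceil.$$

Since $s^4\le N$, each inner problem has $m'\ge s^4/n$. Since also $s\le n$, it takes $\tilde O(n)$ steps. Forming the $\tilde\phi_l$ and updating $g_t$ take $O(n)$ calls at each sampled agent.

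An epoch has $O(\sqrt{\kappa_1}/s)$ iterations, and its first and last steps cost $\tilde O(N)$ calls. Note that $\min\{m,s\sqrt{\kappa_1}\}\le\min\{m,s\sqrt m\}$. So a solve costs

$$\tilde O\Big(N+\sqrt{\kappa_1}\big(\min\{N/s,n\sqrt m\}+s^3\big)\Big)\ \text{calls},$$

with $\tilde O(n\sqrt{\kappa_1}/s)$ steps and $\tilde O(\sqrt{\kappa_1})$ aggregations. The term $N$ is absorbed, because $N/\sqrt{\kappa_1}=\min\{N/s,n\sqrt m\}$.

**Outer layer.** For modulus $1/\kappa$, use agent mode with $\lambda=1/\kappa_1$. Take $k\ge m$ large enough for Lemma 4.2, so every batch contains all agents. A solve takes $\tilde O(\sqrt{\kappa/\kappa_1})$ middle solves and full passes. Its total cost is

$$\tilde O\Big(\sqrt\kappa\big(\min\{N/s,n\sqrt m\}+s^3\big)\Big)\ \text{calls},\qquad\tilde O(\sqrt\kappa\,n/s)\ \text{steps},\qquad\tilde O(\sqrt\kappa)\ \text{aggregations}.$$

**Proximal steps in $x$.** Let $T=\lceil32A\rceil$, $\zeta=c\epsilon/\kappa$ and $z_0=0$. Obtain $z_{t+1}$ by solving $f+\|x-x_t\|^2$ from $z_t$ to accuracy $c'/(\kappa^4A^2)$. The exact solution is $(\hat x,y^*(\hat x))$, where $\hat x$ minimizes the $4\kappa$-smooth function $P+\|\cdot-x_t\|^2$.

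As long as every solve has error at most $\zeta$, we have

$$P(x_{t+1})+\|x_{t+1}-x_t\|^2\le P(x_t)+2\kappa\zeta^2,\qquad\|\nabla P(x_{t+1})\|\le2\|x_{t+1}-x_t\|+4\kappa\zeta.\tag{15}$$

Since $2\kappa\zeta^2T\le\Delta$, this gives $\|\hat x-x_t\|^2\le P(x_t)-\inf P\le2\Delta$. Also, $y^*$ is $\kappa$-Lipschitz, and Assumption 2.1 gives $\|y^*(0)\|^2\le2\kappa\Delta$. So the next solve starts within $C\kappa\sqrt\Delta$ of its solution. For small $c'$, Markov's inequality shows that its error exceeds $\zeta$ with probability at most $1/(10T)$.

Hence (15) holds for all $t$ with probability at least $0.9$. Output the $x_{t+1}$ that minimizes $\|x_{t+1}-x_t\|$. This distance is at most $\sqrt{2\Delta/T}\le\epsilon/4$, so $\|\nabla P(x_{t+1})\|\le\epsilon$.

Finally, abort if any of the three costs would exceed $30$ times its bound in expectation. This fixes the budgets and leaves success probability at least $0.8$. ∎

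## H The Proof of Theorem 4.2

**Necessity.** An algorithm makes at most $m\tau$ calls, so we may assume $Q\le m\tau$. Let $(Q',\tau')=C\Lambda^{5/4}(\hat Q,\hat\tau)$. Theorem 3.1(a) gives

$$Q'\ge\min\{n\sqrt m,N^{3/4}\}\ge1,\qquad\tau'\ge1.$$

Theorem 3.1(b) gives $Q'\ge s^3$ or $\tau'\ge n/s$ for every $s\in[1,N^{1/4}]$. At $s=N^{1/4}$, either alternative implies $\tau'\ge N^{3/4}/m=nN^{-1/4}$.

If $Q'\ge N^{3/4}$, this already gives $Q'\tau'^3\ge n^3$. Otherwise let $s$ decrease to $Q'^{1/3}$. The first alternative fails for each such $s$, so $\tau'\ge n/Q'^{1/3}$.

**Sufficiency.** Given (2), apply Theorem 4.1 with $s=\min\{n,N^{1/4},\hat Q^{1/3}\}$. Then $s^3\le\hat Q$. The last two conditions in (2) give $n/s\le\hat\tau$.

It remains to check that $\min\{n\sqrt m,N/s\}\le\hat Q$. If $m\ge n$, the first condition in (2) says $n\sqrt m\le\hat Q$. If $m<n$, it says $\hat Q\ge N^{3/4}$. Then $s=N^{1/4}$, so $N/s=N^{3/4}\le\hat Q$. ∎
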